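Claude

*Autonomous unpublished manuscript*

УДК 519.21

# SCALAR STOCHASTIC APPROXIMATION PROCEDURE WITH IMPULSIVE PERTURBATIONS: AN EXACT CONDITION ON THE MARKOV SWITCHING

We study the scalar continuous stochastic approximation procedure with a Robbins–Monro control function and balanced impulses of finite variance. The switching is a stationary ergodic Markov jump process with bounded intensity. We find a condition on the switching and the control function that is necessary and sufficient for almost sure convergence over a whole class of regression functions. The class contains every uniformly Lipschitz function whose averaged system is exponentially stable. If the control function is nonincreasing and of order $O(1/t)$, the condition holds for every reversible switching, with no mixing assumption. Without reversibility, ergodicity is not enough.

**Key words:** *stochastic approximation procedure, reversible Markov process, impulsive perturbation, persistence.*

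**Introduction.** The Robbins–Monro Stochastic Approximation Procedure (SAP) [1; 2] looks for the root of a function that can be observed only with errors. Chabanyuk and Semenyuk [3] considered the continuous procedure

$$du^\varepsilon(t)=a(t)\left[C\big(u^\varepsilon(t),x(t/\varepsilon^4)\big)\,dt+\varepsilon\, d\eta^\varepsilon(t)\right],\qquad u^\varepsilon(0)=u_0, \tag{1}$$

where $\eta^\varepsilon$ is an impulsive process and the measurable control function $a(t)>0$ satisfies

$$\int_0^\infty a(t)\,dt=\infty,\qquad \int_0^\infty a^2(t)\,dt<\infty. \tag{2}$$

Their theorem is stated for $u\in R$, and so is everything below.

The switching $x(t)$ is a Markov jump process in a standard phase space $X$, with generator

$$Q\varphi(x)=q(x)\int_X P(x,dy)[\varphi(y)-\varphi(x)],\qquad \sup_x q(x)<\infty .$$

It acts on the space $B(X)$ of bounded measurable functions with the supremum norm $\|\cdot\|$. We assume that there is a stationary distribution $\pi$, and we write

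$$\Pi\varphi=\int_X\varphi\,d\pi,\qquad B_0=\{f\in B(X):\ \|f\|\le1,\ \Pi f=0\}.$$

Throughout, the process is *ergodic*: a bounded $h$ with $Qh=0$ $\pi$-a.e. is $\pi$-a.e. constant. Unless stated otherwise, $x(0)$ has distribution $\pi$. The process is *reversible* if the measure $\pi(dx)q(x)P(x,dy)$ is symmetric. It is *uniformly ergodic* if its potential operator is bounded, that is, every $f\in B_0$ equals $Qh$ with $\Pi h=0$ and $\|h\|\le r_0$ for a constant $r_0$.

The theorem of [3] asserts convergence when $x(t)$ is uniformly ergodic, $\varepsilon$ is small, and the averaged system has an exponential Lyapunov function subject to ten further inequalities. Uniform ergodicity is retained in later work on continuous procedures, such as [5].

In discrete time, and in any dimension, this assumption has been relaxed in two ways. One keeps a solvable Poisson equation [6; 7] or geometric ergodicity [8]. The other asks only for a law of large numbers, but restricts the unaveraged function. That function must satisfy a Lyapunov inequality for each value of the noise [9], or have a scaling limit $\lim_{r\to\infty}C(ru,x)/r$, as in the theorem of Liu, Chen and Zhang [10], which is the closest to ours. All these conditions on the noise are sufficient ones. Weakening (2), as in [11], is a different question and is not pursued here.

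We determine exactly what can replace uniform ergodicity in the scalar procedure. We use no Poisson equation, scaling limit, Lyapunov function or smallness of $\varepsilon$.

**Impulsive Perturbation Process.** As in [3; 4], given the trajectory of the switching, $\eta^\varepsilon$ is a pure jump process with independent increments. While the switching is in the state $x$, its generator is

$$\Gamma^\varepsilon(x)\varphi(w)=\varepsilon^{-4}\int_R[\varphi(w+\varepsilon^2v)-\varphi(w)]\,\Gamma(dv;x).$$

We assume bounded moments and the balance condition:

$$\sup_x\int_R(|v|+v^2)\,\Gamma(dv;x)<\infty,\qquad \Pi b_1=0,\quad b_1(x)=\int_Rv\,\Gamma(dv;x). \tag{3}$$

Fix any $\varepsilon>0$ and write $x_t=x(t/\varepsilon^4)$, $u(t)=u^\varepsilon(t)$, $b=\varepsilon^{-1}b_1$. From now on $Q$, $q$ and the semigroup $P_t$ refer to $x_t$, and $\bar q>0$ is an upper bound of $q$. The impulses enter (1) through

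$$Z(t)=\varepsilon\int_0^ta(r)\,d\eta^\varepsilon(r)=\int_0^ta(r)b(x_r)\,dr+M(t).$$

By (2) and (3), the martingale $M$ is bounded in $L^2$, so it converges almost surely (a.s.).

Put $\tau(t,t')=\int_t^{t'}a(r)\,dr$. For $f\in B(X)$ define

$$\rho_s(f)=\sup\int_t^{t'}a(r)f(x_r)\,dr,\qquad \zeta_s=\sup|Z(t')-Z(t)|,$$

where both suprema are over $s\le t\le t'$ with $\tau(t,t')\le1$. The quantity $\rho_s(f)$ is nonnegative and nonincreasing in $s$. It is monotone, subadditive and positively homogeneous in $f$. Splitting an interval into pieces gives, for all $s\le t\le t'$,

$$\int_t^{t'}a(r)f(x_r)\,dr\le\rho_s(f)\big(1+\tau(t,t')\big),\qquad |Z(t')-Z(t)|\le\zeta_s\big(1+\tau(t,t')\big). \tag{4}$$

Also $\zeta_0<\infty$ a.s., and $\zeta_s\to0$ a.s. if $\rho_s(b)$ and $\rho_s(-b)$ tend to zero a.s.

**Stochastic Approximation Procedure behaviour.** The averaged system is $d\widehat u/dt=\widehat C(\widehat u)$, where $\widehat C(u)=\Pi C(u,\cdot)$. A measurable regression function is called *admissible* if it satisfies the following conditions.

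*C1:* On every bounded interval, $C(\cdot,x)$ is bounded and Lipschitz, uniformly in $x$.

*C2:* $u\widehat C(u)<0$ for $u\ne0$.

*C3:* There are constants $c,w,K>0$, closed intervals $J_k^\pm$ of lengths $d_k^\pm\ge w$, and functions $f_k^\pm\in B(X)$ such that $\min J_k^+\to+\infty$, $\max J_k^-\to-\infty$, and

$$\pm C(u,x)\le d_k^\pm f_k^\pm(x)\quad (u\in J_k^\pm,\ x\in X),\qquad \|f_k^\pm\|\le K,\qquad \Pi f_k^\pm\le-c .$$

The intervals in C3 may be arbitrarily sparse, and the growth of $C$ between them is not restricted.

Call $C$ *uniformly Lipschitz* if $C(0,\cdot)$ is bounded and $C(\cdot,x)$ has a global Lipschitz constant $L$ independent of $x$. Such a function is admissible whenever the averaged system is globally exponentially stable at $0$. Indeed, C1 and C2 are immediate. Exponential stability also gives $\gamma>0$ and $l_k\to+\infty$ with $\widehat C(l_k)\le-\gamma l_k$. Take $\theta=\gamma/(L+1)$ and

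$$J_k^+=[l_k,(1+\theta)l_k],\qquad f_k^+(x)=\frac{C(l_k,x)}{\theta l_k}+L .$$

These functions are uniformly bounded and $\Pi f_k^+\le-1$. The negative half-line is treated in the same way.

The usual averaging requirement is the Kushner–Clark condition [12], which we state for all bounded functions:

$$\rho_s(f)\to0\ \text{ a.s. as } s\to\infty,\quad\text{for every } f\in B_0. \tag{K}$$

It turns out to be too weak. The exact requirement is the following *persistence condition*:

$$\text{for every } c>0 \text{ there is } s \text{ such that }\ \inf_{f\in B_0}\mathbf P\{\rho_s(f)\le c\}>0. \tag{P}$$

This condition is uniform in $f$, but it is one-sided, and the probability need not be close to 1.

**Theorem 1.** *Let the switching be stationary and ergodic, let (2) and (3) hold, and let $\varepsilon>0$.*

*(i) If (P) holds, then for every admissible $C$ and every $u_0\in R$ the solution of (1) exists for all $t$, and*

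$$\mathbf P\Big\{\lim_{t\to\infty}u^\varepsilon(t)=0\Big\}=1 .$$

*(ii) If (P) fails, then this conclusion fails for some $u_0$ and some uniformly Lipschitz $C$ that is infinitely differentiable in $u$ and satisfies $u\widehat C(u)\le-u^2$. If (K) holds while (P) fails, then $C$ can be chosen so that $\mathbf P\{u^\varepsilon(t)\to+\infty\}\to1$ as $u_0\to+\infty$.*

**Theorem 2.** *Let (2) and (3) hold, and let $\varepsilon>0$.*

*(a) If the switching is uniformly ergodic, then (P) holds. The conclusion of Theorem 1(i) is then valid for every initial distribution of the switching.*

*(b) If $a$ is nonincreasing and $\sup_t ta(t)<\infty$, then (P) holds for every reversible ergodic switching.*

*(c) If $a$ is nonincreasing and $\sup_t ta(t)=\infty$, then (P) fails for some reversible ergodic switching on a countable space.*

For uniformly Lipschitz regression functions, Theorems 1(i) and 2(a) contain the theorem of [3] and extend it to all $\varepsilon>0$. For other regression functions we do not claim that the Lyapunov inequalities of [3] imply C3.

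The proof of sufficiency shows that some interval of C3 is never crossed. Crossing arguments for scalar procedures go back to Blum [13]. Necessity is proved by building a ratchet, an idea taken from the theory of Brownian motors [14]. Theorem 2(b) combines the maximal ergodic theorem with an inequality that folds the time axis.

We begin with a standard estimate. Since $P_t=\sum_np_n(t)(I+Q/\bar q)^n$, where $p_n(t)$ are the Poisson probabilities with mean $\bar qt$, we have

$$\|QP_t\|\le\sum_n|p_n'(t)|=\frac1t\sum_np_n(t)\,|n-\bar qt|\le\sqrt{\bar q/t}. \tag{5}$$

Let $\mathcal F_t$ denote the natural filtration of $x_t$.

**Lemma 1.** *If (P) holds, then for every sequence $f_k\in B_0$*

$$\liminf_{k\to\infty}\rho_k(f_k)=0\quad\text{a.s.} \tag{6}$$

*In particular, (K) holds.*

**Proof.** Let $G$ be a tail event of $x_t$. By the Markov property, $\mathbf P(G\mid\mathcal F_t)=H_t(x_t)$ with $0\le H_t\le1$, and $H_t=P_{T-t}H_T$ $\pi$-a.e. for $T>t$. Letting $T\to\infty$ in (5) gives $QH_t=0$ $\pi$-a.e. By ergodicity, $H_t=\mathbf P(G)$ $\pi$-a.e. Martingale convergence now shows that $\mathbf P(G)$ is 0 or 1.

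For $c>0$, the event that $\rho_k(f_k)\le c$ for infinitely many $k$ is a tail event. By (P) its probability is positive, hence equal to 1. This proves (6). A constant sequence $f_k=f$ gives (K). ∎

**Lemma 2.** *There is a constant $c_0=c_0(\bar q)$ such that, for every $h\in B(X)$ and every initial distribution,*

$$\mathbf E\,\rho_s(Q^3h)^2\le c_0\|h\|^2\int_s^\infty a^2(r)\,dr .$$

**Proof.** Let $\|h\|\le1$ and $g=Q^3h$. Since $P_tQ^3=(QP_{t/3})^3$, estimate (5) gives

$$\|P_tg\|\le\beta(t):=\min\{8\bar q^3,(3\bar q/t)^{3/2}\},\qquad \beta\in L^1\cap L^2 .$$

Put $I_t=\int_s^ta(r)g(x_r)\,dr$ and $\sigma^2=\int_s^\infty a^2$. The Markov property and Young's inequality give

$$\mathbf EI_T^2\le2\beta(0)\iint_{s<r<r'}a(r)a(r')\beta(r'-r)\,dr\,dr'\le2\beta(0)\|\beta\|_{L^1}\sigma^2 .$$

For $s\le t\le T$ we also have

$$|\mathbf E(I_T\mid\mathcal F_t)-I_t|\le\int_t^\infty a(r)\beta(r-t)\,dr\le\|\beta\|_{L^2}\,\sigma .$$

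Doob's inequality therefore bounds $\mathbf E\sup_{s\le t\le T}I_t^2$ by a constant times $\sigma^2$, uniformly in $T$. It remains to note that $\rho_s(g)\le2\sup_{t\ge s}|I_t|$. ∎

By C1, equation (1) has a unique maximal solution along each trajectory of $(x_t,Z)$, because $u-Z$ solves an ordinary differential equation. If its lifetime is finite, the solution is unbounded.

**Lemma 3.** *Let $J=[l,l+d]$ with $d>0$, and let $I$ be a time interval on which the solution exists. Suppose that $C(u,x_r)\le\varphi(r)$ for $u\in J$, $r\in I$, where $\varphi$ is bounded and measurable, and that*

$$\int_t^{t'}a(r)\varphi(r)\,dr+Z(t')-Z(t)\le d/3\qquad\text{for all } t\le t' \text{ in } I .$$

*If $u(s)\le l$ for some $s\in I$, then $u(t)<l+d$ for all later $t\in I$. The mirror statement, with $u,C,Z$ replaced by $-u,-C,-Z$, also holds.*

**Proof.** The hypothesis implies that the upward jumps of $Z$ in $I$ after time $s$ are at most $d/3$. Suppose that $t'\in I$ is the first time after $s$ with $u(t')\ge l+d$. Let $t=\sup\{r\in[s,t']:u(r)\le l\}$.

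Either $u(t)\le l$, or $t>s$ and $u(t-)\le l$. In both cases $u(t)\le l+d/3$, so $t<t'$. On $(t,t')$ the solution lies in $J$. Hence $u(t')\le u(t)+d/3\le l+2d/3$, a contradiction. ∎

Let $\mu(dx,dy)=\pi(dx)q(x)P(x,dy)$. By stationarity, the two marginals of $\mu$ coincide. For a measurable $E\subset X$ put

$$\lambda(E)=\int|1_E(y)-1_E(x)|\,d\mu .$$

This is the mean number of changes of $1_E(x_t)$ per unit time. Thus $1_E(x_t)$ is constant on $[0,T]$ with probability at least $1-T\lambda(E)$.

**Lemma 4.** *Suppose that (K) holds and (P) fails. Then there is $p>0$ such that sets $E$ with $p\le\pi(E)\le1-p$ can have arbitrarily small $\lambda(E)$. Moreover, for each fixed $f\in B_0$, we have $\Pi(f1_E)\to0$ as $\lambda(E)\to0$.*

**Proof.** Let

$$A_T=\frac1T\int_0^TP_t\,dt,\qquad \alpha(T)=\sup_{f\in B_0}\Pi|A_Tf| .$$

This is a Cesàro version of the strong mixing coefficient, cf. [15]. We first show that $\inf_T\alpha(T)>0$.

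Suppose not, and let $c$ be a constant for which (P) fails. Choose $T_k$ with $7\alpha(T_k)\le2^{-k-2}c$, $k\ge1$. Since $A_T-I=Q\,T^{-1}\int_0^T\int_0^tP_r\,dr\,dt$, for $f\in B_0$ we have $(I-A_T)^3f=Q^3h$ with $\|h\|\le(T/2)^3$. By Lemma 2 there are $s_k\ge k$ such that

$$\mathbf P\{\rho_{s_k}((I-A_{T_k})^3f)>c/2\}\le1/4\qquad\text{for all } f\in B_0 .$$

Since (P) fails, there are $f_k\in B_0$ with $\mathbf P\{\rho_{s_k}(f_k)>c\}\ge3/4$. Put

$$h_k=f_k-(I-A_{T_k})^3f_k=(3I-3A_{T_k}+A_{T_k}^2)A_{T_k}f_k .$$

Then $\|h_k\|\le7$, $\Pi|h_k|\le2^{-k-2}c$, and $\mathbf P\{\rho_{s_k}(h_k)>c/2\}\ge1/2$. The function $H=\sup_k|h_k|$ is bounded and $\Pi H\le c/4$. Therefore $\mathbf P\{\rho_{s_k}(H-\Pi H)>c/4\}\ge1/2$ for every $k$, which contradicts (K).

So there is $\alpha_0>0$ such that, for every $T$, some $h=A_Tf$ with $f\in B_0$ has $\Pi|h|\ge\alpha_0$. We use its level sets $E_l=\{h>l\}$, as in the proof of Cheeger's inequality [16]. Since $\|Qh\|\le2/T$,

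$$\int(h(y)-h(x))^2d\mu=-2\Pi(hQh)\le4/T .$$

Consequently

$$\int_{-1}^1\lambda(E_l)\,dl=\int|h(y)-h(x)|\,d\mu\le2\sqrt{\bar q/T}.$$

On the other hand,

$$\int_{-1}^12\pi(E_l)(1-\pi(E_l))\,dl=\iint|h(y)-h(x)|\,\pi(dx)\pi(dy)\ge\alpha_0 .$$

The integrand on the left is at most $1/2$. Hence the levels with $\pi(E_l)(1-\pi(E_l))\ge p:=\alpha_0/8$ form a set of length at least $\alpha_0$. For one of them, $\lambda(E_l)\le2\alpha_0^{-1}\sqrt{\bar q/T}$. As $T$ is arbitrary, the first assertion follows.

For the second assertion, stationarity gives

$$|\Pi(f1_E)|=\Big|\mathbf E\,\frac1T\int_0^Tf(x_r)1_E(x_r)\,dr\Big|\le\mathbf E\Big|\frac1T\int_0^Tf(x_r)\,dr\Big|+T\lambda(E).$$

The first term on the right tends to zero as $T\to\infty$, by the ergodic theorem. ∎

The next lemma extends the Blakley–Roy inequality [17] from one symmetric kernel to a chain of different kernels. Its proof follows the entropy method used by Kopparty and Rossman [18] to compare counts of paths in graphs.

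**Lemma 5.** *Let the switching be reversible, let $f\in B(X)$, $\gamma\in R$, $0=t_0<t_1<\dots<t_n$, and let $m$ be an odd positive integer. Call a time interval low if the average of $f(x_r)$ over it is at most $\gamma$. Let $p$ be the probability that all the intervals $[t_{j-1},t_j]$ are low. Divide each $[mt_{j-1},mt_j]$ into $m$ equal cells. Then all $mn$ cells are low with probability at least $p^m$.*

**Proof.** We may assume $p>0$. Put $m=2k+1$ and $d_j=t_j-t_{j-1}$. Let $\kappa_j(x,y)\in[0,1]$ be the conditional probability that $[0,d_j]$ is low, given $x_0=x$ and $x_{d_j}=y$. By reversibility, the measure $\pi(dx)P_{d_j}(x,dy)$ is symmetric, and $\kappa_j$ can be chosen symmetric.

Given the states at the points of a grid, the pieces of the path between them are independent. So both probabilities in the lemma are expectations of products of the $\kappa_j$.

Set $\varphi_0=\psi_n=1$ and define

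$$\varphi_j(y)=\int P_{d_j}(y,dx)\kappa_j(x,y)\varphi_{j-1}(x),\qquad \psi_{j-1}(x)=\int P_{d_j}(x,dy)\kappa_j(x,y)\psi_j(y).$$

These functions take values in $[0,1]$. By symmetry, $\Pi(\varphi_j\psi_j)=p$ for all $j$, so $\nu_j=p^{-1}\varphi_j\psi_j\,\pi$ is a probability measure. Consider the kernels

$$F_j(x,dy)=P_{d_j}(x,dy)\kappa_j(x,y)\frac{\psi_j(y)}{\psi_{j-1}(x)},\qquad G_j(y,dx)=P_{d_j}(y,dx)\kappa_j(x,y)\frac{\varphi_{j-1}(x)}{\varphi_j(y)} .$$

They are stochastic $\nu_{j-1}$-a.e. and $\nu_j$-a.e., respectively. Symmetry gives $\nu_{j-1}F_j=\nu_j$ and $\nu_jG_j=\nu_{j-1}$.

Construct a Markov chain with $mn$ steps as follows. Start from $\nu_0$, and for $j=1,\dots,n$ in turn apply $F_j,G_j,F_j,\dots,G_j,F_j$, with $k+1$ factors $F_j$ and $k$ factors $G_j$. Denote its expectation by $\widetilde{\mathbf E}$.

Compare this chain with the stationary process observed at the endpoints of the cells. Its density is $D\prod\kappa$. Here $\prod\kappa$ is the product of the $\kappa_j$ over all cells, and $D$ is the product of the initial density $\psi_0/p$ and all the ratios appearing in $F_j$ and $G_j$.

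The functions $\log\varphi_j$ and $\log\psi_j$ are $\nu_j$-integrable, because $z|\log z|$ is bounded on $[0,1]$. Each state of the chain has the corresponding law $\nu_j$, so the expected logarithms telescope:

$$\begin{aligned}\widetilde{\mathbf E}\log D&=\nu_0(\log\psi_0)-\log p-(k+1)\nu_0(\log\psi_0)-k\,\nu_n(\log\varphi_n)\\&=-\log p-k\,\nu_0(\log\psi_0)-k\,\nu_n(\log\varphi_n).\end{aligned}$$

By Jensen's inequality, $\nu_0(\log\psi_0)=p^{-1}\Pi(\psi_0\log\psi_0)\ge\log p$. Likewise $\nu_n(\log\varphi_n)\ge\log p$. Thus $\widetilde{\mathbf E}\log D\le-m\log p$, and

$$\mathbf E\prod\kappa\ \ge\ \widetilde{\mathbf E}D^{-1}\ \ge\ \exp(-\widetilde{\mathbf E}\log D)\ \ge\ p^m .\qquad ∎$$

**Lemma 6.** *Let the switching be reversible, let $f\in B_0$, and put $S(t)=\int_0^tf(x_r)\,dr$. For every odd $N\ge3$,*

$$\mathbf P\big\{S(t')-S(t)\le6t'/N\ \text{ for all } N\le t\le t'\big\}\ge(N+1)^{-N^2}.$$

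**Proof.** We use Hopf's maximal ergodic theorem [19]. It states that if $Y_1,Y_2,\dots$ is a stationary integrable sequence and $G=\{\sup_n(Y_1+\dots+Y_n)>0\}$, then $\mathbf E\,Y_11_G\ge0$. For $Y_i=S(i)-S(i-1)-1/N$ it gives

$$-1/N=\mathbf EY_1\ge\mathbf E\,Y_11_{G^c}\ge-(1+1/N)\,\mathbf P(G^c).$$

So, with probability at least $1/(N+1)$, we have $S(n)\le n/N$ for all integers $n\ge1$.

Put $t_0=0$ and $t_j=N^{j-1}$ for $j\ge1$. On the event just described,

$$S(t_j)-S(t_{j-1})\le t_j/N+t_{j-1}\le2t_j/N\le4(t_j-t_{j-1})/N\qquad(j\ge1).$$

Apply Lemma 5 with $\gamma=4/N$ and $m=N^2$, and let $n\to\infty$. With probability at least $(N+1)^{-N^2}$, the average of $f(x_r)$ over every cell is at most $4/N$.

A cell containing a time $t\ge N$ has length at most $t/N$. For $j=1$ the length is 1. For $j\ge2$ it is at most $t_j=mt_{j-1}/N\le t/N$. An interval $[t,t']$ consists of whole cells and at most two partial ones. Hence, for $N\le t\le t'$,

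$$S(t')-S(t)\le4(t'-t)/N+t/N+t'/N\le6t'/N .\qquad ∎$$

**Theorem 1 proof.** *Part (i).* By Lemma 1, both (6) and (K) hold, and hence $\zeta_s\to0$ a.s.

We first exclude explosion. Suppose that the lifetime $T$ is finite. Since $Z$ has a left limit at $T$, there is $s<T$ such that $K\tau(s,T)\le1/6$ and the oscillation of $Z$ on $[s,T)$ is at most $w/6$. Apply Lemma 3 with $\varphi=Kd_k^\pm$ to intervals $J_k^\pm$ lying on either side of $u(s)$. The solution is then bounded on $[s,T)$, a contradiction.

Next we prove boundedness. Pass to a subsequence of the intervals $J_k^+$ such that $\mathbf P\{u(k)>\min J_k^+\}\le2^{-k}$. Then a.s. $u(k)\le\min J_k^+$ for all large $k$. Put

$$\delta_k=\rho_k(f_k^+-\Pi f_k^+)+\zeta_k/w .$$

By (6), applied to $(f_k^+-\Pi f_k^+)/(2K)$, a.s. $\delta_k\le\min(c,1/3)$ for infinitely many $k$. For such $k$ and $k\le t\le t'$, inequalities (4) give

$$\int_t^{t'}a(r)f_k^+(x_r)\,dr+\frac{Z(t')-Z(t)}{d_k^+}\le\delta_k\big(1+\tau(t,t')\big)-c\,\tau(t,t')\le\frac13 .$$

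Taking such a $k$ large enough, Lemma 3 yields $u(t)<\max J_k^+$ for all $t\ge k$. The mirror argument bounds $u$ from below.

It remains to identify the limit. For a closed interval $J\subset(0,\infty)$ of positive length with rational endpoints, put $F_J(x)=\max_{u\in J}C(u,x)$. Call $J$ *good* if $\Pi F_J<0$. By C1 and C2, every positive number is interior to arbitrarily short good intervals. By (4) and (K), a.s. for each good $J$ and all sufficiently large $t\le t'$,

$$\int_t^{t'}a(r)F_J(x_r)\,dr+Z(t')-Z(t)\le\frac{|J|}3+\frac12\,\Pi F_J\cdot\tau(t,t'). \tag{7}$$

By Lemma 3, $J$ is not crossed upwards at arbitrarily late times. The same holds for downward crossings of the mirror good intervals in $(-\infty,0)$. If $\liminf u<\limsup u$, some good interval lies strictly between these numbers and is crossed in both directions infinitely often. So $u(t)$ has a finite limit.

If this limit is positive, the solution eventually stays in a good interval. Then (7) and $\int_0^\infty a=\infty$ force $u(t')\to-\infty$, which is impossible. A negative limit is excluded in the same way.

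*Part (ii).* Suppose first that (K) fails for some $f\in B_0$. Take $C(u,x)=-u+f(x)-b(x)$, so that $\widehat C(u)=-u$. By (1),

$$\int_t^{t'}a(r)f(x_r)\,dr=u(t')-u(t)+\int_t^{t'}a(r)u(r)\,dr-M(t')+M(t).$$

If $u(t)\to0$ a.s., this gives $\rho_s(f)\to0$ a.s. So convergence fails with positive probability.

Now let (K) hold, and let (P) fail for some $c\in(0,1)$. We construct $C$ from *stops*, which keep the solution from falling, and *pumps*, which lift it from one stop to the next.

*Step 1. Choice of the pumps and stops.* Put $T_1=0$. Given $T_k$, choose $f_k\in B_0$ with $\mathbf P\{\rho_{T_k}(f_k)>c\}>1-2^{-k}$. Then choose $T_{k+1}>T_k+1$ so large that, with probability at least $1-2^{-k}$, there is an interval

$$[r_k,r_k']\subset[T_k,T_{k+1}]\quad\text{with}\quad\tau(r_k,r_k')\le1,\quad\int_{r_k}^{r_k'}a(r)f_k(x_r)\,dr>c. \tag{8}$$

Put $f_0=0$. With $p$ from Lemma 4, let

$$K_1=3/p,\qquad K_2=3(1+K_1)/c,\qquad w=c/100 .$$

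By Lemma 4 there are sets $E_k$, $k\ge1$, such that

$$p\le\pi(E_k)\le1-p,\qquad T_{k+1}\lambda(E_k)\le2^{-k},\qquad|\Pi(f_i1_{E_k})|\le\frac1{2K_2}\quad(i=k-1,k). \tag{9}$$

Put $z_k(x)=k+1/4$ on $E_k$ and $z_k(x)=k+3/4$ off $E_k$. Put $z_0=-\infty$.

*Step 2. The regression function.* Let $\chi:R\to[0,1]$ be smooth, equal to 1 on $[-w,w]$, and zero outside $(-2w,2w)$. Define

$$\theta(y,x)=\sum_{k\ge1}\chi(y-z_k(x)),\qquad h_k(x)=-K_1+K_2f_k(x),$$

$$g(y,x)=\theta(y,x)+(1-\theta(y,x))\,h_k(x)\qquad\text{for } z_k(x)\le y<z_{k+1}(x),\quad k\ge0 .$$

Since $\theta=1$ near each $z_k(x)$, the function $g$ is smooth in $y$. Both $g$ and $\partial_yg$ are bounded, and $g=-K_1$ for $y\le1$. Set

$$C(u,x)=u\,g(\log u,x)\quad(u>0),\qquad C(u,x)=-K_1u\quad(u\le0).$$

This function is smooth in $u$ and uniformly Lipschitz, with a constant that we call $L$.

Let $y\in[j,j+1)$ with $j\ge1$. Both $\theta(y,x)$ and the index $k\in\{j-1,j\}$ depend on $x$ only through $1_{E_j}(x)$. Moreover, $\theta(y,\cdot)$ vanishes on $E_j$ or on its complement. Using (9) and $\Pi f_i=0$, we get

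$$\Pi g(y,\cdot)\le1-pK_1+2K_2\cdot\frac1{2K_2}=-1 .$$

Hence $u\widehat C(u)\le-u^2$ for all $u$.

*Step 3. Escape to infinity.* Let $\Omega_n$ be the event that

$$\zeta_0\le\tfrac13e^{n-L}(1-e^{-w})$$

and that, for every $k\ge n$, (8) holds and $z_k(x_t)$ is constant on $[0,T_{k+1}]$. Then $\mathbf P(\Omega_n)\to1$. On $\Omega_n$ write $z_k=z_k(x_0)$, and let $u_0\ge e^{n+1}$. We prove by induction that for every $k\ge n$ there is $s_k\le T_k$ with $u(s_k)\ge e^{z_k}$. For $k=n$ take $s_n=0$.

Suppose that $s_k$ has been found. On $J=[e^{z_k-w},e^{z_k}]$ we have $C(u,x_t)=u\ge\zeta_0$ for $t\le T_{k+1}$. By (4),

$$-\zeta_0\tau(t,t')-(Z(t')-Z(t))\le\zeta_0\le|J|/3 .$$

The mirror form of Lemma 3 therefore gives

$$u(t)>e^{z_k-w}\qquad(s_k\le t\le T_{k+1}). \tag{10}$$

On $[r_k,r_k']$, let $e^{y(t)}$ be the solution of (1) without impulses that starts from $u(r_k)$. Thus $y'=a(t)g(y,x_t)$. Since $g=1$ on $[z_k-w,z_k+w]$, we have $y(t)\ge z_k-w$ throughout. We claim that $y(t)\ge z_{k+1}+w$ at some time in $[r_k,r_k']$.

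Otherwise $y(t)$ stays in $Y=[z_k-w,z_{k+1}+w]$. There $g=\theta(y)+(1-\theta(y))h_k(x_t)$, and $\theta(y)$ does not depend on $t\le T_{k+1}$. Put $K_3=1+K_1+K_2$, and let $\Phi$ be a function on $Y$ with

$$\Phi'(y)=\frac1{\max\{1-\theta(y),\,1/(2K_3)\}} .$$

If $1-\theta\ge1/(2K_3)$, then $\Phi'g=\theta/(1-\theta)+h_k\ge h_k$. In the opposite case $g\ge1/2$, and $\Phi'g\ge K_3\ge h_k$. So (8) yields

$$\Phi(y(r_k'))-\Phi(y(r_k))\ge\int_{r_k}^{r_k'}a(r)h_k(x_r)\,dr>cK_2-K_1=3+2K_1 .$$

However, the part of $Y$ where $\theta>0$ has length at most $6w$, and the rest has length at most $3/2$. Since $K_3\le2K_2$, the total increase of $\Phi$ on $Y$ is at most

$$3/2+12wK_3\le3/2+0.72(1+K_1)<3+2K_1 .$$

This contradiction proves the claim.

Let $s_{k+1}\in[r_k,r_k']$ be a time with $y(s_{k+1})\ge z_{k+1}+w$. Gronwall's inequality gives $|u(t)-e^{y(t)}|\le\zeta_0e^L$ on $[r_k,r_k']$. Hence

$$u(s_{k+1})\ge e^{z_{k+1}+w}-\zeta_0e^L\ge e^{z_{k+1}},$$

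which completes the induction. By (10), on $\Omega_n$ we have $u(t)\ge e^k$ for $t\in[T_k,T_{k+1}]$ and all $k\ge n$. Therefore $\mathbf P\{u(t)\to+\infty\}\ge\mathbf P(\Omega_n)$ whenever $u_0\ge e^{n+1}$. ∎

**Theorem 2 proof.** *(a)* Solving the Poisson equation three times writes each $f\in B_0$ as $Q^3h$, with $\|h\|$ bounded independently of $f$. By Lemma 2,

$$\sup_{f\in B_0}\mathbf E\rho_s(f)^2\to0\qquad(s\to\infty)$$

for every initial distribution. This gives (P). It also gives (6) and (K) for every initial distribution. The proof of Theorem 1(i) uses the initial distribution only through these two properties.

*(b)* Let $A=\sup_tta(t)$, and keep the notation $S(t)$ of Lemma 6. We show that, for $\gamma>0$,

$$S(t')-S(t)\le\gamma t'\ \text{ for all } s\le t\le t'\quad\Longrightarrow\quad\rho_s(f)\le\gamma(A+1). \tag{11}$$

For $0<y<a(t)$ put $r_y=\sup\{r\in[t,t']:a(r)>y\}$. Since $a$ is nonincreasing,

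$$\int_t^{t'}a(r)f(x_r)\,dr=\int_0^{a(t)}[S(r_y)-S(t)]\,dy\le\gamma\int_0^{a(t)}r_y\,dy=\gamma\big(ta(t)+\tau(t,t')\big).$$

This proves (11). Together with Lemma 6 it gives

$$\mathbf P\{\rho_N(f)\le6(A+1)/N\}\ge(N+1)^{-N^2}$$

for all $f\in B_0$ and all odd $N\ge3$. Hence (P) holds.

*(c)* Choose $t_j\to\infty$ with $a(t_j)\le1$ and $t_ja(t_j)\ge4^j$. Let $x_t$ move on $\{0,1,2,\dots\}$. It jumps from $0$ to $j\ge1$ at rate $2^{-j}a(t_j)$, and from $j$ to $0$ at rate $a(t_j)$. This process is reversible and ergodic, its intensity is at most 1, and $\pi(j)=2^{-j-1}$.

The cycles between returns to $0$ are independent and identically distributed, with a finite mean length $\ell$. By the strong law, for all large $j$ the cycles with numbers between $t_j/(3\ell)$ and $t_j/(2\ell)$ lie in $[t_j/4,t_j]$. Each cycle contains a stay at $j$ of length at least $1/a(t_j)$ with probability at least $2^{-j}a(t_j)/e$.

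The probability that none of the selected cycles contains such a stay is therefore $O(\exp(-c'2^j))$ for some $c'>0$. By the Borel–Cantelli lemma, such a stay occurs in $[t_j/4,t_j]$ for all large $j$. During it, the integral of $a$ is at least 1. So for $f=1_{\{x\ne0\}}-1/2$ we have $\rho_s(f)\ge1/2$ a.s. for all $s$, and (P) fails. ∎

**Example.** Let $X=R/\mathbb Z$ with Lebesgue measure, and let $a(t)=1/(1+t)$. At rate 1, the process $x(t)$ jumps by $\sqrt2$ with probability $\varkappa$ and by $-\sqrt2$ with probability $1-\varkappa$. A Fourier expansion shows that it is ergodic for every $\varkappa\in[0,1]$. Its transition probabilities are singular with respect to $\pi$ at all times. By Birkhoff's theorem and (11), condition (K) holds.

If $\varkappa=1/2$, the process is reversible. So the SAP converges a.s. for every admissible $C$ and every $\varepsilon>0$.

If $\varkappa\ne1/2$, then (P) fails. To see this, take $f_n(x)=\cos2\pi nx$ along a sequence for which $\omega_n=2\pi\,\mathrm{dist}(n\sqrt2,\mathbb Z)\to0$. Then $f_n(x_t)=\cos(2\pi nx_0\pm\omega_nY_t)$, where the integer walk $Y_t$ satisfies $Y_t/t\to v=(2\varkappa-1)\varepsilon^{-4}$ a.s.

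Put $\lambda_n=\omega_n|v|$. The difference $\omega_n(Y_t-vt)$ tends to zero uniformly on $[0,6\pi/\lambda_n]$. So, with probability tending to 1, the interval $[2\pi/\lambda_n,6\pi/\lambda_n]$ contains a subinterval of length $1/\lambda_n$ on which $f_n(x_t)\ge1/2$. For large $n$ we have $\lambda_n/20\le a(t)\le\lambda_n$ there. Thus $\mathbf P\{\rho_s(f_n)\ge1/40\}\to1$ for every $s$.

By Theorem 1(ii), any bias of the walk, however small, allows a uniformly Lipschitz regression function with $u\widehat C(u)\le-u^2$ for which the SAP escapes to infinity with positive probability.

**Conclusions.** For the scalar procedure with stationary ergodic jump switching of bounded intensity, under (2) and (3), condition (P) is necessary and sufficient for almost sure convergence over all admissible regression functions. Uniform ergodicity is one way to satisfy it. Reversibility alone is another, and among nonincreasing control functions it suffices exactly for those of order $O(1/t)$. The Kushner–Clark condition and exponential stability of the averaged system do not, by themselves, imply convergence. The proofs use the order of the real line, and no claim is made about higher dimensions.

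**References:**

1. Robbins H. A stochastic approximation method / H. Robbins, S. Monro // Ann. Math. Statist. — 1951. — Vol. 22. — P. 400—407.
2. Nevelson M. B. Stochastic approximation and recurrent estimation / M. B. Nevelson, R. Z. Khasminskii. — M. : Nauka, 1972.
3. Chabanyuk Ya. M. Stochastic approximation procedure with impulsive Markov perturbations / Ya. M. Chabanyuk, S. A. Semenyuk. — 2011.
4. Korolyuk V. S. Stochastic Systems in Merging Phase Space / V. S. Korolyuk, N. Limnios. — World Scientific, 2005.
5. Chabanyuk Ya. M. Procedure of stochastic approximation for the diffusion process with semi-Markov switchings / Ya. M. Chabanyuk, V. Rosa // Ukr. Mat. Zh. — 2018. — Vol. 70, № 11. — P. 1563—1570.
6. Benveniste A. Adaptive Algorithms and Stochastic Approximations / A. Benveniste, M. Métivier, P. Priouret. — Springer, 1990.
7. Haque S. U. Stochastic approximation with unbounded Markovian noise: a general-purpose theorem / S. U. Haque, S. T. Maguluri // arXiv:2410.21704.
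8. Borkar V. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning / V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, S. Meyn // arXiv:2110.14427.
9. Laruelle S. Stochastic approximation with averaging innovation applied to finance / S. Laruelle, G. Pagès // Monte Carlo Methods Appl. — 2012. — Vol. 18. — P. 1—51.
10. Liu S. D. The ODE method for stochastic approximation and reinforcement learning with Markovian noise / S. D. Liu, S. Chen, S. Zhang // J. Mach. Learn. Res. — 2025. — Vol. 26.
11. Lauand C. K. Revisiting step-size assumptions in stochastic approximation / C. K. Lauand, S. Meyn // arXiv:2405.17834.
12. Kushner H. J. Stochastic Approximation Methods for Constrained and Unconstrained Systems / H. J. Kushner, D. S. Clark. — Springer, 1978.
13. Blum J. R. Approximation methods which converge with probability one / J. R. Blum // Ann. Math. Statist. — 1954. — Vol. 25. — P. 382—386.
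14. Reimann P. Brownian motors: noisy transport far from equilibrium / P. Reimann // Phys. Rep. — 2002. — Vol. 361. — P. 57—265.
15. Rosenblatt M. Uniform ergodicity and strong mixing / M. Rosenblatt // Z. Wahrsch. Verw. Gebiete. — 1972. — Vol. 24. — P. 79—84.
16. Lawler G. F. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality / G. F. Lawler, A. D. Sokal // Trans. Amer. Math. Soc. — 1988. — Vol. 309. — P. 557—580.
17. Blakley G. R. A Hölder type inequality for symmetric matrices with nonnegative entries / G. R. Blakley, P. Roy // Proc. Amer. Math. Soc. — 1965. — Vol. 16. — P. 1244—1245.
18. Kopparty S. The homomorphism domination exponent / S. Kopparty, B. Rossman // European J. Combin. — 2011. — Vol. 32. — P. 1097—1114.
19. Krengel U. Ergodic Theorems / U. Krengel. — Berlin : de Gruyter, 1985.

Досліджено скалярну неперервну процедуру стохастичної апроксимації з керуючою функцією Роббінса–Монро та збалансованими імпульсами скінченної дисперсії. Перемикання задає стаціонарний ергодичний марковський стрибковий процес з обмеженою інтенсивністю. Знайдено необхідну й достатню умову збіжності з імовірністю 1 для всіх допустимих функцій регресії. Вона виконується для кожного оборотного перемикання, якщо керуюча функція не зростає і має порядок $O(1/t)$.

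**Ключові слова:** *процедура стохастичної апроксимації, оборотний марковський процес, імпульсне збурення, персистентність.*
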